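\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[noadjust]{cite}

\def\mb{\mathbf}
\def\mc{\mathcal}
\def\T{{\sf T}}
\def\Tr{\operatorname{Tr}}
\def\eps{\varepsilon}
\def\W{\mb{W}}
\def\X{\mb{X}}
\def\V{\mb{V}}
\def\Cm{\mb{C}}
\def\Id{\mb{I}}

\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{On the exponent of optimal precoder design in linear vector Gaussian channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time needed to find the precoder that maximizes the mutual information, or the minimum distance, is studied for each fixed channel. The channel has $m$ nonzero gains for $m$ streams, and $D$ is the number of pairs of unequal gains. The constellation is given as a list of at most $L$ equiprobable points, and a relative excess power $\eps=L^{-\tau}$ is tolerated. Under the exponential time hypothesis, we show that both designs need time $L^{\Omega(\min\{\tau D,\,m^2\})}$ on every such channel with $m$ above an absolute constant. The hard instances are at high SNR. The order of the exponent is tight for the minimum distance, and also for the mutual information when $0<\tau D\le m^2$. In particular, a grid over $D$ angles of the right singular vectors reduces either design to $O(\eps^{-D/2})$ concave programs. Under the strong exponential time hypothesis, no constant smaller than $1/2$ works for all channels.
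\end{abstract}

\section{Introduction}

With Gaussian signaling, the best linear precoder is found by diagonalizing the channel and waterfilling \cite{telatar}. With independent discrete inputs on parallel channels, the best diagonal precoder is also known \cite{lozano}. A general precoder can in addition rotate the constellation, and no comparable solution is available for it.

In \cite{pp}, Payar\'o and Palomar identified the optimal left singular vectors and obtained the singular values from a concave program. They argued that the computational difficulty lies in the right singular vectors. As evidence, they deduced from \cite{luo} that maximizing the minimum distance is NP-hard. Their proof uses a channel of rank one, replaces the differences of a constellation by an arbitrary set of vectors, and does not cover the mutual information.

It was later shown in \cite{xiao} that the mutual information is concave in the Gram matrix of the precoded channel, and an iterative method based on this fact was reported to converge globally. Cheaper designs rotate only small groups of streams \cite{mohammed,wu}. For lattice inputs, the minimum distance design was related to perfect lattices in \cite{kapetanovic}.

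NP-hardness concerns a growing number $m$ of streams. In applications $m$ is moderate and the number $L$ of constellation points is much larger, so what matters is the exponent of $L$. The result in \cite{pp} is compatible with a running time $f(m)L^2$, and it says nothing about channels of full rank. To our knowledge, no lower bound on this exponent has been given.

We fix a real channel with $m$ nonzero gains, $D$ pairs of which are unequal. The constellation is listed explicitly, and the precoder may exceed its power budget by a factor $1+\eps$, where $\eps=L^{-\tau}$. Our contributions are the following:
\begin{enumerate}
\item We reduce both designs to $O(\eps^{-D/2})$ concave programs. The exponent is therefore $O(1+\tau D)$ for the mutual information if $D>0$. For the minimum distance it is $O(1+\min\{\tau D,m^2\})$.

\item Under the exponential time hypothesis, we prove that both exponents are $\Omega(\min\{\tau D,m^2\})$ on \emph{every} such channel with $m$ above an absolute constant, however close to flat it is. The proof uses true constellations, with zero mean and white covariance, at high SNR.

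\item Under the strong exponential time hypothesis, we show that the constant $1/2$ is asymptotically optimal, for small $\tau$ and large $m$, when one gain differs from all the others.

\item Without any hypothesis, we show that on every channel with $D>0$ and $m\ge7$ both objectives can have $\Omega(L^{\lfloor m/7\rfloor^2})$ local maxima.
\end{enumerate}

Several of our tools have precedents. Gridding the nonconvex directions of a program goes back at least to \cite{vavasis}. The closest lower bound we know is the parameterized hardness of norm maximization in \cite{knauer}, from which we take the idea of storing discrete choices in the vertices of inscribed polygons. Our row and column layout resembles the tiling problem of \cite{marx}. That one concave direction can cause hardness was shown in \cite{pardalos}, and our digit-by-digit squaring is in the spirit of \cite{yarotsky}.

\emph{Formalism:} The vectors $\mb b_1,\dots,\mb b_m$ form the standard basis, $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms are natural. Implied constants may depend on the channel and on $\tau$. They are absolute when they appear in an exponent or in an estimate of one. The program ${\tt 3Sat}$ decides a CNF formula with $n$ clauses, each with at most three literals, in which each variable occurs at most three times. By \cite{ipz,tovey}, the exponential time hypothesis (ETH) implies that ${\tt 3Sat}$ has no $O(2^{\beta_0n})$ algorithm, for some $\beta_0>0$. The strong hypothesis (SETH) \cite{ip} states that for every $\eta>0$ there is a $q$ such that $q$-CNF satisfiability on $n$ variables has no $O(2^{(1-\eta)n})$ algorithm.

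\section{Signal model}

The received vector is
\begin{gather}
\mb y=\mb H\mb P\mb s+\mb z ,
\end{gather}
where $\mb H$ is the channel, $\mb P$ is the precoder and $\mb z$ is standard Gaussian noise. The input $\mb s$ is uniform on a finite set $\mc S\subset\mathbb Q^m$, with zero mean and covariance $\sigma^2\Id$, $\sigma>0$. The power of the precoder is $\Tr(\mb P\mb P^\T)$. Dividing $\mc S$ by $\sigma$ and multiplying the power budget by $\sigma^2$ gives the normalization of \cite{pp}.

We assume throughout that $\mb H$ has rank at least $m$. By \cite[Prop.~1]{pp}, only its $m$ strongest eigenmodes need to be used. We therefore take $\mb H$ to be an $m\times m$ diagonal matrix of positive gains, which we assume rational. After a rescaling,
\begin{gather*}
\Cm=\mb H^{-2}=\operatorname{diag}(c_1,\dots,c_m),\quad 0<c_1\le\dots\le c_m=1 .
\end{gather*}
A pair $\{i,j\}$ is \emph{active} if $c_i\ne c_j$, and $D$ is the number of active pairs. A flat channel has $D=0$. Any other channel has $m-1\le D\le m(m-1)/2$.

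Both performance measures depend only on the Gram matrix $\W=\mb P^\T\mb H^\T\mb H\mb P$. They are the mutual information $I(\W)=I(\mb s;\mb y)$ and the squared minimum distance
\begin{gather*}
d(\W)=\min_{\mb s\ne\mb s'\in\mc S}(\mb s-\mb s')^\T\W(\mb s-\mb s').
\end{gather*}
Both are concave and nondecreasing on the positive semidefinite cone. This is clear for $d$; for $I$, see \cite{xiao,reeves}.

\section{Problem definition and structure of the solution}

For $f\in\{I,d\}$, let $f^\star$ be the maximum of $f$ over precoders of power at most $\rho$.

\begin{dfn}
Given $(\mc S,\rho,\eps)$, the programs ${\tt MaxInfo}$ (for $f=I$) and ${\tt MaxMinDist}$ (for $f=d$) return a precoder with
\begin{gather}
\Tr(\mb P\mb P^\T)\le(1+\eps)\rho,\qquad f(\W)\ge f^\star .
\end{gather}
\end{dfn}

\begin{dfn}
Fix $\mb H$ and a rational $\tau>0$. An instance has \emph{size} $L$ if $|\mc S|\le L$, $\eps=L^{-\tau}$, and $\rho$ and the coordinates of the points have at most $(\log L)^2$ bits each. The \emph{exponent} $\omega_f(\mb H,\tau)$ is the infimum of the $\beta\geq0$ for which some algorithm solves all instances of size $L$ in time $O(L^\beta)$, with an output of $(\log L)^{O(1)}$ bits.
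\end{dfn}

The algorithm may be tailored to $\mb H$ and $\tau$. Since $f$ is concave, all the nonconvexity is in the power needed to realize $\W$, which we describe next.

\begin{lem}\label{lem:power}
The least power of a precoder with Gram matrix $\W$ is
\begin{gather}\label{eq:Pi}
\Pi(\W)=\min_{\V^\T\V=\Id}\Tr(\V\Cm\V^\T\W)=\sum\nolimits_i c_i\lambda_i(\W),
\end{gather}
where $\lambda_1\ge\dots\ge\lambda_m$ are the eigenvalues. On symmetric matrices, $\Pi$ is positively homogeneous and superadditive. It is analytic near $\W_0=2\Id-\Cm$ and, with $\Pi_0=\Pi(\W_0)$,
\begin{multline}\label{eq:exp}
\Pi(\W_0+\X)=\Pi_0+\Tr(\Cm\X)\\
-\sum\nolimits_{\{i,j\}\text{ active}}X_{ij}^2+O(\|\X\|^3).
\end{multline}
\end{lem}
\begin{IEEEproof}
The precoders with Gram matrix $\W$ are $\mb H^{-1}\V^\T\W^{1/2}$ with $\V$ orthogonal, and their power is the trace in \eqref{eq:Pi}. By the trace rearrangement inequality, the minimum is attained at an ordered eigenvector matrix of $\W$. This $\V$ is then a right singular vector matrix of the precoder. A minimum of linear functions is homogeneous and superadditive.

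Let $w_i=2-c_i$. Near $\W_0$ we have $\Pi(\W)=\Tr\varphi(\W)$, where $\varphi(x)=c_ix$ in a neighborhood of $w_i$. This function of $\W$ is analytic \cite[Ch.~II]{kato}. Its linear term is $\sum_i\varphi'(w_i)X_{ii}$ and its quadratic term is
\begin{gather*}
\frac12\sum\nolimits_{i,j}\frac{\varphi'(w_i)-\varphi'(w_j)}{w_i-w_j}X_{ij}^2 .
\end{gather*}
The quotient equals $-1$ for active pairs. Otherwise it stands for $\varphi''(w_i)=0$.
\end{IEEEproof}

The next lemma is a quantitative form of the known high SNR link between the two measures \cite{lozano}.

\begin{lem}\label{lem:equiv}
If $|\mc S|\le L$ and $d=d(\W)$, then
\begin{gather}\label{eq:equiv}
\frac{e^{-d/8-\sqrt d/2}}{5L}\le\log|\mc S|-I(\W)\le Le^{-d/8}.
\end{gather}
Consequently, with $\kappa=\sqrt{8\log(5L^2)}$,
\begin{gather}\label{eq:transfer}
I(\W')\ge I(\W)\ \Rightarrow\ \sqrt{d(\W')}\ge\sqrt{d(\W)}-\kappa .
\end{gather}
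\end{lem}
\begin{IEEEproof}
We have
\begin{gather}\label{eq:H}
\log|\mc S|-I(\W)={\sf E}\log\Big(1+\sum_{\mb s'\ne\mb s}\frac{p(\mb y|\mb s')}{p(\mb y|\mb s)}\Big).
\end{gather}
For the upper bound, use $\log(1+\sum x_i)\le\sum\sqrt{x_i}$. The square root of each likelihood ratio has mean at most $e^{-d/8}$.

For the lower bound, one of two closest points is sent with probability at least $2/L$. The ratio for the other point is then at least $1$ with probability at least $Q(\sqrt d/2)$. The Gaussian tail satisfies $Q(x)\ge e^{-(x+1)^2/2}/\sqrt{2\pi}$, which gives \eqref{eq:equiv}.

If $I(\W')\ge I(\W)$ and $d'=d(\W')$, then \eqref{eq:equiv} yields $d\le d'+4\sqrt{d'}+\kappa^2\le(\sqrt{d'}+\kappa)^2$.
\end{IEEEproof}

\section{Search over the right singular vectors}

In this section we obtain the upper bounds. Only $D$ angles have to be searched, and a step of order $\sqrt\eps$ is fine enough.

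\begin{prp}\label{prp:grid}
For $0<\eps\le1$, one can list $O(\eps^{-D/2})$ rational orthogonal matrices $\V$ such that at least one of the concave programs
\begin{gather}\label{eq:concave}
\max_{\W\succeq0}f(\W)\quad\text{s.t.}\quad\Tr(\V\Cm\V^\T\W)\le(1+\eps)\rho
\end{gather}
has value at least $f^\star$. The list does not depend on $\mc S$ or $\rho$.
\end{prp}
\begin{IEEEproof}
Any symmetric $\mb G$ with the spectrum of $\Cm$ can be turned into $\Cm$ by one Givens rotation per active pair, in a fixed order. Indeed, suppose that $\mb b_1,\dots,\mb b_{i-1}$ are already eigenvectors, with eigenvalues $c_1,\dots,c_{i-1}$. On the remaining coordinates, $c_i$ has multiplicity $|\{j\ge i:c_j=c_i\}|$. Hence some unit eigenvector for $c_i$, supported there, vanishes at every $j>i$ with $c_j=c_i$. Rotations in the active planes $\{i,j\}$, $j>i$, through angles in $[-\pi/2,\pi/2]$, move it to $\pm\mb b_i$.

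We list the products of $D$ such rotations whose half-angle tangents lie on a rational grid in $[-1,1]$. The step is a small constant times $\sqrt\eps$.

Let $\W$ be optimal, and let $\mb G$ be a minimizing matrix $\V\Cm\V^\T$ in \eqref{eq:Pi} that commutes with $\W$. Write $\mb G=\V_1\Cm\V_1^\T$ with $\V_1$ a product as above. Some listed matrix equals $\V_1(\Id+\mb E)$ with $\|\mb E\|^2\le c_1\eps$. The matrix $\W_1=\V_1^\T\W\V_1$ commutes with $\Cm$, so the trace in \eqref{eq:concave} is
\begin{gather*}
\Pi(\W)+\Tr\big((\mb E+\mb E^\T)\Cm\W_1\big)+\Tr(\mb E\Cm\mb E^\T\W_1).
\end{gather*}
The second term is nonpositive, because $\mb E+\mb E^\T=-\mb E^\T\mb E$ and $\Cm\W_1\succeq0$. The third is at most $c_1\eps\Tr\W\le\eps\Pi(\W)$.
\end{IEEEproof}

\begin{prp}\label{prp:upper}
There is an absolute constant $K$ such that
\begin{align*}
\omega_d(\mb H,\tau)&\le K+\min\{\tau D/2,\,Km^2\},\\
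\omega_I(\mb H,\tau)&\le K+\tau(D/2+Km).
\end{align*}
\end{prp}
\begin{IEEEproof}
Apply Proposition \ref{prp:grid} with $\eps/3$, and put $\alpha=\eps\rho/(6m)$. If $\W$ is feasible, round $\mb H^{-1}\V^\T(\W+2\alpha\Id)^{1/2}$ to $(\log L)^{O(1)}$ bits. The result has power at most $(1+\eps)\rho$ and Gram matrix $\succeq\W+\alpha\Id$. So it suffices to find a feasible $\W$ with $f(\W+\alpha\Id)\ge f^\star$. For $b\ge(\log L)^3$, the ellipsoid method \cite[Ch.~4]{gls} solves \eqref{eq:concave} within $2^{-b}$ using $b^{O(1)}$ evaluations of $f$, each to $b^{O(1)}$ bits.

\emph{Minimum distance.} Since $d(\W+\alpha\Id)\ge d(\W)+\alpha d(\Id)$, we can take $b=(\log L)^{O(1)}$. This gives the bound $K+\tau D/2$.

Alternatively, the conditions $\Tr(\mb P\mb P^\T)\le\rho$ and $d\ge t$ are at most $L^2$ quadratic inequalities in $m^2$ unknowns. Their feasibility is decidable in time $L^{O(m^2)}$ times a polynomial in the bit length \cite{renegar}. Bisection on $t$ and then on the entries of $\mb P$, followed by a scaling by $1+\eps/4$, gives the other bound.

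\emph{Mutual information.} First solve ${\tt MaxMinDist}$ with tolerance $\eps/3$, and let $d_1\ge d^\star$ be the value reached. If $\eps\sqrt{d_1}>8\kappa$, then that precoder times $1+\eps/8$ solves ${\tt MaxInfo}$, by \eqref{eq:transfer}.

Otherwise $d^\star\le(8\kappa/\eps)^2$, and \eqref{eq:equiv} gives an explicit $\gamma\le\log|\mc S|-I^\star$ with $\log(1/\gamma)=O(\eps^{-2}\log L)$. Let $T=\alpha+8\log(2L/\gamma)/d(\Id)$. By \eqref{eq:equiv}, $I(\W+T\Id)\ge I^\star+\gamma/2$ for every $\W\succeq0$. By concavity, $I(\W+\alpha\Id)\ge I^\star$ whenever $I(\W)\ge I^\star-\alpha\gamma/(2T)$. Thus $b=(\eps^{-1}\log L)^{O(1)}$ suffices.

It remains to evaluate \eqref{eq:H} to $b$ bits in time $L^2b^{O(m)}$. Each ratio is $\exp(-\|\mb a\|^2/2-\mb a^\T\mb z)$, where $\mb a=\W^{1/2}(\mb s-\mb s')$. Dropping the ratios with $\|\mb a\|>R$ costs at most $Le^{-R^2/8}$, so we take $R=O(\sqrt b)$. For $\|\operatorname{Im}\mb z\|\le1/R$, every remaining term has argument in $[-1,1]$. The logarithm is therefore holomorphic there, with modulus $O(\log L+\|\mb z\|^2)$. For integrands holomorphic and uniformly integrable in a strip of half-width $1/R$, the trapezoidal rule with step $\Delta$ has error proportional to $e^{-2\pi/(R\Delta)}$ \cite[Thm.~5.1]{trefethen}. Applying it in each coordinate, and truncating at $\|\mb z\|=O(\sqrt b)$, uses $b^{O(m)}$ nodes.
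\end{IEEEproof}

\section{High SNR regime}\label{sec:lower}

We now prove the lower bound through the reductions
\begin{gather*}
{\tt 3Sat}\to{\tt Grid}\to{\tt GapPower}\to{\tt MaxMinDist},\ {\tt MaxInfo}.
\end{gather*}
A truth assignment will be stored as $\Omega(m^2)$ digits in an off-diagonal block of $\W$. Distance constraints can test one row or one column of this block at a time. The concave term in \eqref{eq:exp} will force the digits to take discrete values.

\subsection{Intermediate programs and their properties}

An instance of ${\tt Grid}$ has a partition $\{1,\dots,m\}=A\cup B$ and a matrix variable $\mb Z\in[0,1]^{A\times B}$. Its constraints are linear inequalities whose coefficients and right-hand sides are $O(1)$. Each involves a single row or a single column. The objective is
\begin{gather}
F(\mb Z)=\sum\nolimits_{(i,j)\in\mc T}Z_{ij}-\sum\nolimits_{(i,j)\in\mc H}Z_{ij}^2,
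\end{gather}
where $\mc T,\mc H\subset A\times B$ are disjoint and all pairs in $\mc H$ are active. We call $\mb Z\in[0,1]^{A\times B}$ \emph{$\nu$-feasible} if it violates no constraint by more than $\nu$.

An instance of ${\tt GapPower}$ has rational numbers $\Pi_1>0$ and $0<\eps\le1/10$, and $J$ rational inequalities $\mb u^\T\W\mb u\ge\beta$, each with $\beta\ge\|\mb u\|^2/2>0$. The program must distinguish two cases:
\begin{itemize}
\item \emph{Yes:} some solution $\W\succeq\Id/2$ has $\Pi(\W)\le\Pi_1$.
\item \emph{No:} every solution $\W\succeq0$ has $\Pi(\W)>(1+10\eps)\Pi_1$.
\end{itemize}

We will write the inequalities in terms of $\X=\W-\W_0$. Since $\W_0\succeq\Id$, any inequality $\mb u^\T\X\mb u\ge\beta'$ with $\|\mb u\|\ge1$ and $\beta'\ge-1/2$ is admissible.

Two families of inequalities keep $\W$ near $\W_0$. Fix a finite set $\mc U$ of rational unit vectors that comes within $c_1/(4m+4)$ of every unit vector. For $\zeta>0$, the families are
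\begin{align}
\mb u^\T\X\mb u&\ge-m\zeta, &&\mb u\in\mc U,\label{eq:C1}\\
\mb u^\T\X\mb u&\ge0, &&\mb u=\mb b_i\ \text{ or }\ \mb u=\mb b_i\pm\mb b_j,\label{eq:C2}
\end{align}
where $i$ is arbitrary, and $j\ne i$ lies in the same part, $A$ or $B$, as $i$.

\begin{lem}\label{lem:local}
Let $\zeta$ be small enough. Suppose that $\X$ satisfies \eqref{eq:C1} and \eqref{eq:C2}, and that $\Pi(\W_0+\X)\le\Pi_0+\zeta^2$. Put $\xi=\Tr(\Cm\X)$. Then $\|\X\|=O(\zeta)$, $0\le\xi=O(\zeta^2)$, and the entries of the blocks $\X_{AA}$ and $\X_{BB}$ are $O(\xi)$.
\end{lem}
\begin{IEEEproof}
By \eqref{eq:C1}, $\X\succeq-\mu\Id$ with $\mu=m\zeta+c_1\|\X\|/(2m+2)$. Superadditivity gives
\begin{align*}
\zeta^2\ge\Pi(\X)&=\Pi(\X+\mu\Id)-\mu\Tr\Cm\\
&\ge c_1\|\X\|-(m+1)\mu=\tfrac{c_1}{2}\|\X\|-O(\zeta).
\end{align*}
Thus $\|\X\|=O(\zeta)$, and \eqref{eq:exp} gives $\xi\le O(\zeta^2)$. By \eqref{eq:C2}, $0\le X_{ii}\le\xi/c_1$, and $2|X_{ij}|\le X_{ii}+X_{jj}$ within each block.
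\end{IEEEproof}

\subsection{Reduction of ${\tt 3Sat}$ to ${\tt Grid}$}

Assume $m\ge7$ and $D>0$, and set
\begin{gather*}
p=\lfloor m/7\rfloor,\quad h=\min\{p,\lceil D/(2m)\rceil\},\quad k=\lceil p/h\rceil .
\end{gather*}
Then $p\ge m/14$, $h\ge D/(7m)$ and $k\le2p/h$, so
\begin{gather}\label{eq:count}
p^2\ge m^2/196,\qquad p^2/k\ge D/196 .
\end{gather}
For a formula with $n$ clauses, let
\begin{gather*}
\ell=\big\lceil 9\lceil n/p\rceil/p\big\rceil,\quad N=2^\ell-1,\quad\Gamma=(32N)^{-2k}.
\end{gather*}
Note that $N=\Theta(2^{9n/p^2})$.

\begin{prp}\label{prp:sat}
In time $N^3n^{O(1)}$ one can build an instance of ${\tt Grid}$ with $O(N^3)$ constraints and the following properties. If the formula is satisfiable, some $0$-feasible $\mb Z$ has $F(\mb Z)=0$. Otherwise, every $\nu$-feasible $\mb Z$ has $F(\mb Z)\ge\Gamma-O(\nu)$.
\end{prp}
\begin{IEEEproof}
\emph{Cells.} Split the clauses into $p$ bins of at most $\lceil n/p\rceil$ clauses. Color the variables one at a time with $p$ colors. The bins containing a given variable hold fewer than $9\lceil n/p\rceil\le p\ell$ other variables, so we can choose a color used fewer than $\ell$ times among them.

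A \emph{cell} is a pair formed by a bin and a color. It holds the variables of that color in that bin, of which there are at most $\ell$. A \emph{digit} $a\in\mc A=\{0,1/N,\dots,1\}$ assigns truth values to them through the binary expansion of $Na$.

We forbid two kinds of tuples of digits. The first consists of digits for two cells of one color that disagree on a shared variable. The second consists of digits that falsify a clause, for the at most three cells of its bin that hold its variables. The formula is satisfiable exactly when the cells can be given digits with no forbidden tuple.

\emph{Layout.} Let $c=c_{\lceil m/2\rceil}$. Every active pair contains an index with $c_i\ne c$. Hence at least $D/(2m)$ indices lie strictly on one side of $c$. Choose $h$ of them as \emph{head rows}. At least $m/2$ indices are not on that side; choose $2p$ of them to form $B$. Every head row then forms an active pair with every column.

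The complement $A$ of $B$ has at least $4p$ further rows. Give four of them to each bin, and give a main and a spare column to each color. Each cell thus owns four entries $t,\bar t,x,\bar x$ of a main column. A bar marks an entry that is intended to be a square. Using the spare column, one row equation and one column equation copy $\bar t$ into the row of $t$. An equation counts as two inequalities.

\emph{Constraints.} For each cell and each $a\in\mc A$, let $\Delta_a=\bar t-2at+a^2$. For consecutive digits $a<a'$, impose
\begin{gather}\label{eq:G1}
\bar t\ge(a+a')t-aa'.
\end{gather}
For each forbidden tuple $(a_1,a_2,\dots)$, impose
\begin{gather}\label{eq:G2}
\Delta_{a_1}+\Delta_{a_2}+\cdots\ge N^{-2},
\end{gather}
each term being taken in its own cell. For the first kind of tuple, this is a column constraint. For the second, it is a row constraint once we use the copies of $\bar t$.

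Split the $p$ cells of each color into at most $h$ \emph{chains} of length at most $k$. Let $x_-$ and $\bar x_-$ be the entries of the preceding cell in the chain, or zero for the first cell. With $\theta=1/(16N)$, impose the column constraints
\begin{align}
2x&=t+\theta x_-,\label{eq:G3}\\
4\bar x&\ge\bar t+2\theta(ax_--N\Delta_a)+\theta^2\bar x_-,\quad a\in\mc A.\label{eq:G4}
\end{align}
Finally, give each chain its own entry in a head row of its column, and require that entry to equal the last $x$ of the chain. These entries form $\mc H$. The last $\bar x$ of each chain goes into $\mc T$.

\emph{Satisfiable case.} Let the entries $t$ be digits with no forbidden tuple. Define $x$ by \eqref{eq:G3}, put $\bar t=t^2$ and $\bar x=x^2$, fill in the copies, and set the unused entries to zero. Then $\Delta_a=(t-a)^2$, so \eqref{eq:G1} and \eqref{eq:G2} hold. Inequality \eqref{eq:G4} holds because $(a-t)x_-\le|t-a|\le N(t-a)^2$. Clearly $F=0$.

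\emph{Unsatisfiable case.} Let $\mb Z$ be $\nu$-feasible. In each cell, let $a$ be a digit nearest to $t$, and put $g=\bar t-t^2+\nu$. By \eqref{eq:G1}, $g\ge|t-a|(1/N-|t-a|)$. Since $|t-a|\le1/(2N)$,
\begin{gather}\label{eq:round}
(t-a)^2\le g,\qquad|t-a|\le2Ng,\qquad\Delta_a\le2g .
\end{gather}
Subtract the square of \eqref{eq:G3} from \eqref{eq:G4}, taken at this $a$. We obtain
\begin{gather*}
4(\bar x-x^2)\ge g-8\theta Ng+\theta^2(\bar x_--x_-^2)-O(\nu).
\end{gather*}
Here $8\theta N=1/2$ and $\theta^2/4=(32N)^{-2}$. Iterating along each chain and adding over the chains gives
\begin{gather}\label{eq:sound}
F(\mb Z)\ge128N^2\,\Gamma\sum\nolimits_{\text{cells}}g-O(\nu).
\end{gather}
If the formula is unsatisfiable, the nearest digits contain a forbidden tuple. Then \eqref{eq:G2} and \eqref{eq:round} give $2\sum g\ge N^{-2}-O(\nu)$, and the claim follows from \eqref{eq:sound}.
\end{IEEEproof}

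\subsection{Reduction of ${\tt Grid}$ to ${\tt GapPower}$}

Let $\delta=(32N)^{-3k}$, so that $\delta=o(\Gamma)$. For $(i,j)\in A\times B$, we identify
\begin{gather}\label{eq:scale}
X_{ij}=\begin{cases}\delta^2Z_{ij},&(i,j)\in\mc H,\\ \delta^3Z_{ij},&\text{otherwise.}\end{cases}
\end{gather}
With these scales, the objective will appear in the power at order $\delta^4$. A unit violation of a constraint will cost order $\delta^3$, and the unwanted concave terms will be of order $\delta^6$.

Impose \eqref{eq:C1} and \eqref{eq:C2} with $\zeta=\delta^2$. Next take each constraint of ${\tt Grid}$, including the bounds $0\le Z_{ij}\le1$, and multiply it by $\delta^3$. As it involves one row or one column, it becomes $\mb v^\T\X\mb w\ge\delta^3\beta$, with $\mb v$ supported on $A$ and $\mb w$ on $B$. One of these vectors is a basis vector, and the other has norm $O(1)$. Impose
\begin{gather}\label{eq:C3}
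(\mb v+\mb w)^\T\X(\mb v+\mb w)\ge2\delta^3\beta .
\end{gather}
Finally, for each $j\in B$, impose
\begin{gather}\label{eq:C4}
\mb u_j^\T\X\mb u_j\ge0,\qquad\mb u_j=\mb b_j-\frac{\delta}{2c_j}\sum_{i:(i,j)\in\mc T}\mb b_i .
\end{gather}
Set $\eps=\delta^5$ and $\Pi_1=(1+\eps)\Pi_0$.

\begin{prp}\label{prp:embed}
For large $n$, this is a Yes instance of ${\tt GapPower}$ if the formula is satisfiable, and a No instance otherwise.
\end{prp}
\begin{IEEEproof}
Write $z_j=\sum_{i:(i,j)\in\mc T}Z_{ij}$. Suppose that $\mb Z$ is $0$-feasible with $F(\mb Z)=0$. Define the off-diagonal blocks of $\X$ by \eqref{eq:scale}. Let $\X_{AA}=\mb 0$, and let $\X_{BB}$ be diagonal with $X_{jj}=\delta^4z_j/c_j$.

Then $\|\X\|\le m\delta^2$, which gives \eqref{eq:C1} and $\W\succeq\Id/2$. The diagonal blocks are positive semidefinite, which gives \eqref{eq:C2} and \eqref{eq:C3}. Inequality \eqref{eq:C4} holds with equality. By \eqref{eq:exp},
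\begin{gather*}
\Pi(\W)=\Pi_0+\delta^4F(\mb Z)+O(\delta^6)\le\Pi_1 .
\end{gather*}

Conversely, let $\W$ be a solution with $\Pi(\W)\le(1+10\eps)\Pi_1=\Pi_0+O(\delta^5)$, and define $\mb Z$ by \eqref{eq:scale}. By Lemma \ref{lem:local}, $\|\X\|=O(\delta^2)$ and the diagonal blocks are $O(\delta^4)$. By \eqref{eq:C3}, $\mb Z$ therefore violates each constraint and each bound by at most $O(\delta)$. In particular, all entries of $\X$ outside $\mc H$ and its transpose are $O(\delta^3)$.

By \eqref{eq:C4}, $c_jX_{jj}\ge\delta^4z_j-O(\delta^6)$ for $j\in B$. The other diagonal entries are nonnegative. Hence \eqref{eq:exp} gives
\begin{gather*}
\Pi(\W)\ge\Pi_0+\delta^4F(\mb Z)-O(\delta^6),
\end{gather*}
so $F(\mb Z)\le O(\delta)$. Clipping the entries of $\mb Z$ to $[0,1]$ yields an $O(\delta)$-feasible matrix with $F\le O(\delta)$. Since $\delta=o(\Gamma)$, Proposition \ref{prp:sat} shows that the formula is satisfiable.
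\end{IEEEproof}

\subsection{Reduction of ${\tt GapPower}$ to ${\tt MaxMinDist}$ and ${\tt MaxInfo}$}

Algorithm \ref{alg:red} turns each inequality into pairs of nearby constellation points. The matrices $\mb M_i$ displace the pairs slightly, so that the covariance is exactly white.

\begin{algorithm}[t]
\caption{Reduction of ${\tt GapPower}$ to either design}\label{alg:red}
\begin{algorithmic}[1]
\REQUIRE $\Pi_1$, $\eps$, and inequalities $\mb u_i^\T\W\mb u_i\ge\beta_i$, $i\le J$.
\STATE Take $\mb e_i=\alpha_i\mb u_i$, with $\alpha_i$ rational, $1\le\alpha_i^2\beta_i\le1+\eps$.
\STATE Put $R_i=10mi$ and \\ $\mb M_i=R_i\Id+\frac{m}{16R_i}(\|\mb e_i\|^2\Id-2\mb e_i\mb e_i^\T)$.
\STATE Put $\mc S=\{\pm\mb M_i\mb b_j\pm\mb e_i/2:\ i\le J,\ j\le m\}$, with independent signs.
\STATE Take $\kappa$ from Lemma \ref{lem:equiv} with $L=4mJ$, an integer $T\in[\kappa/\eps,2\kappa/\eps]$, and $\rho=T^2\Pi_1$.
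\STATE Call ${\tt MaxMinDist}$ or ${\tt MaxInfo}$ on $(\mc S,\rho)$ with tolerance at most $\eps$. Let $\W'$ be the resulting Gram matrix.
\STATE Answer Yes if and only if $\mb e_i^\T\W'\mb e_i\ge T^2(1-\eps)^2$ for all $i$.
\end{algorithmic}
\end{algorithm}

\begin{prp}\label{prp:const}
The set $\mc S$ in Algorithm \ref{alg:red} has $4mJ$ points, zero mean and covariance proportional to $\Id$. With either call, the algorithm solves ${\tt GapPower}$.
\end{prp}
\begin{IEEEproof}
The mean is zero by symmetry. The outer products of the $4m$ points with index $i$ add up to $4\mb M_i^2+m\mb e_i\mb e_i^\T$. This is a multiple of $\Id$, because $(\|\mb e_i\|^2\Id-2\mb e_i\mb e_i^\T)^2=\|\mb e_i\|^4\Id$.

We have $0<\|\mb e_i\|\le2$ and $\|\mb M_i-R_i\Id\|\le1/40$. The centers $\pm R_i\mb b_j$ are at least $10$ apart. So the points are distinct, and each difference either is some $\pm\mb e_i$ or has norm at least $7$.

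In the Yes case, the solution $\W\succeq\Id/2$ therefore has $d(\W)\ge1$, and $T^2\W$ can be realized with power at most $\rho$. A call to ${\tt MaxMinDist}$ gives $\sqrt{d(\W')}\ge T$. By \eqref{eq:transfer}, a call to ${\tt MaxInfo}$ gives $\sqrt{d(\W')}\ge T-\kappa\ge T(1-\eps)$. In both cases the answer is Yes.

Conversely, if the answer is Yes, then
\begin{gather}\label{eq:back}
\W''=\frac{1+\eps}{T^2(1-\eps)^2}\,\W'
\end{gather}
satisfies all the inequalities. Moreover, $\Pi(\W'')\le(1+\eps)^2(1-\eps)^{-2}\Pi_1\le(1+10\eps)\Pi_1$, which excludes the No case.
\end{IEEEproof}

\subsection{The exponent of the design}

We can now state the main result.

\begin{prp}\label{prp:main}
Assume ETH. There are absolute constants $c_0>0$ and $m_0$ such that every channel with $m\ge m_0$ positive gains satisfies, for every $\tau>0$ and $f\in\{I,d\}$,
\begin{gather}
\omega_f(\mb H,\tau)\ge c_0\min\{\tau D,\,m^2\}.
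\end{gather}
\end{prp}
\begin{IEEEproof}
We may assume $D>0$. Propositions \ref{prp:sat}--\ref{prp:const} decide a formula with one call. That call has $O(N^3)$ points and numbers of $O(\log N)$ bits, and it needs a tolerance of at most $(32N)^{-15k}$. For large $n$, it can be posed as an instance of size $L=\lceil N^\mu\rceil$, where $\mu=\max\{4,16k/\tau\}$. The remaining work takes time $N^3n^{O(1)}$.

An $O(L^\beta)$ algorithm thus solves ${\tt 3Sat}$ in time $N^{\max\{\mu\beta,3\}}n^{O(1)}$. By ETH, $9\max\{\mu\beta,3\}\ge\beta_0p^2$. Choose $m_0\ge7$ so that $\beta_0p^2>27$. Then $\beta\ge\beta_0p^2/(9\mu)$, and \eqref{eq:count} completes the proof.
\end{IEEEproof}

Recall that $D\ge m-1$ whenever $D>0$. Together with Proposition \ref{prp:upper}, this gives the following corollary, in which the lower bounds are trivial for $m<m_0$.

\begin{cor}\label{cor:theta}
Assume ETH. For every channel with $m$ positive gains, with absolute constants,
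\begin{align*}
1+\omega_d(\mb H,\tau)&=\Theta\big(1+\min\{\tau D,m^2\}\big),\\
1+\omega_I(\mb H,\tau)&=\Theta(1+\tau D)\quad\text{if }0<\tau D\le m^2 .
\end{align*}
\end{cor}

For example, let $\tau=m$. On a flat channel, $\omega_d$ is bounded by an absolute constant. If one gain is changed by any amount, $1+\omega_d$ becomes of order $m^2$.

The construction also has a consequence that needs no complexity assumption.

\begin{cor}
Let $m\ge7$, $D>0$ and $f\in\{I,d\}$. There are arbitrarily large constellations $\mc S$, with budgets $\rho$, for which $f$ has $\Omega(|\mc S|^{\lfloor m/7\rfloor^2})$ local maxima under the power constraint. They lie in different connected components of one superlevel set.
\end{cor}
\begin{IEEEproof}
Carry out the reductions without the constraints \eqref{eq:G2}, so that $|\mc S|=O(N)$. Each of the $(N+1)^{p^2}$ choices of digits gives a Gram matrix $T^2\W$ within the budget. Let $f_0$ be the least value of $f$ among them, and consider the compact set
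\begin{gather*}
\{\W'\succeq0:\ \Pi(\W')\le\rho,\ f(\W')\ge f_0\}.
\end{gather*}
Each of its members passes the test in Algorithm \ref{alg:red}. Through \eqref{eq:back} and the proof of Proposition \ref{prp:embed}, it determines continuously an $O(\delta)$-feasible $\mb Z$ with $F\le O(\delta)$. By \eqref{eq:round} and \eqref{eq:sound}, every entry $t$ is within $o(1/N)$ of a digit.

The nearest digits are therefore locally constant on the set. They split it into $(N+1)^{p^2}$ nonempty compact pieces. A maximizer of $f$ on any piece is a local maximum.
\end{IEEEproof}

\begin{rem}
The tolerance is measured in power. The hard instances have mutual information very close to $\log|\mc S|$, so Proposition \ref{prp:main} does not bound the cost of a fixed additive error in nats. The constellations are built for the reduction, and nothing is claimed for QAM.
\end{rem}

\section{Situations where the constant $1/2$ is optimal}

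The preceding reduction loses a constant in the exponent, partly because it has to suppress the remainder in \eqref{eq:exp}. When all gains but one are equal, the power is known exactly along the relevant directions, and this loss can be avoided.

\begin{prp}
Assume SETH. For every $\eta>0$ there are $\tau_0>0$ and $m_1$ with the following property. If $m\ge m_1$, $\tau\le\tau_0$, and exactly $m-1$ of the gains are equal, then
\begin{gather}
\omega_f(\mb H,\tau)\ge(1/2-\eta)\,\tau D,\qquad f\in\{I,d\}.
\end{gather}
\end{prp}
\begin{IEEEproof}
Let $o$ be the exceptional index and $B=\{o\}$, so that $D=|A|=m-1$. Take $\eta<1/2$ and obtain $q$ from SETH. We now use $k$, $N$ and $\Gamma$ for new parameters. Let $k=\lceil2/\eta\rceil$ and $r=\lfloor D/k\rfloor$. For large $m$ we have $r(k-1)\ge(1-\eta)D$. Given a $q$-CNF formula on $n$ variables, put $N=2^{\lceil n/(r(k-1))\rceil}$.

\emph{A norm maximization problem.} Let $\mc V$ be the inverse stereographic image of $\{0,1/N,\dots,1-1/N\}^{k-1}$. It consists of $N^{k-1}$ rational unit vectors in $\mathbb R^k$. Their pairwise inner products are at most $1-\Gamma$, for a rational $\Gamma=\Theta(N^{-2})$. Split the variables into $r$ nearly equal groups, and let $\mc V$ encode the assignments of each group.

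Split $\mb x\in\mathbb R^A$ into blocks $\mb x_1,\dots,\mb x_r\in\mathbb R^k$, and constrain any leftover coordinates to zero. Require each block to lie in the convex hull of $\mc V$ and the points $\pm1/2$ on the axes. The facets of this hull have the form $\mb a^\T\mb x_i\le1$, with entries of $\mb a$ in $[-2,2]$. For each clause, let $G$ be the set of groups it meets. For each tuple $(\mb v_i)_{i\in G}$ from $\mc V$ that falsifies it, require
\begin{gather*}
\sum\nolimits_{i\in G}\mb v_i^\T\mb x_i\le|G|-\Gamma .
\end{gather*}
A satisfying assignment gives a solution with $\|\mb x\|^2=r$.

Suppose instead that the formula is unsatisfiable, and that $\mb x$ violates no constraint by more than $\nu\le1/2$. We claim that, for large $n$,
\begin{gather}\label{eq:norm}
\|\mb x\|^2\le r-\Gamma+O(\nu).
\end{gather}
Each $\mb x_i/(1+\nu)$ lies in the hull. Hence $\|\mb x_i\|\le1+\nu$, and some vertex $\mb v_i$ has $\mb v_i^\T\mb x_i\ge\|\mb x_i\|^2/(1+\nu)$. If some $\|\mb x_i\|^2\le0.9$, then \eqref{eq:norm} is immediate. Otherwise all the $\mb v_i$ lie in $\mc V$. They falsify some clause, whose constraint gives $\sum_{i\in G}\|\mb x_i\|^2\le|G|-\Gamma+O(\nu)$. This proves \eqref{eq:norm}.

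\emph{Embedding.} Let $\zeta$ be a small rational constant, independent of $n$, and identify $\X_{AB}=\zeta\mb x$. Impose \eqref{eq:C1} and \eqref{eq:C2}. For each constraint $\mb a^\T\mb x\le\beta$ above, impose
\begin{gather*}
(\mb b_o-\mb a)^\T\X(\mb b_o-\mb a)\ge-2\zeta\beta .
\end{gather*}
If the diagonal blocks of $\X$ vanish, only two eigenvalues of $\W_0$ move. In that case $\Pi(\W)=\psi(\zeta^2\|\mb x\|^2)$, where
\begin{gather*}
\psi(t)=\Pi_0-\tfrac{\gamma}{2}\big(\sqrt{\gamma^2+4t}-\gamma\big),\qquad\gamma=c_m-c_1 .
\end{gather*}
Note that $-1\le\psi'<0$. A satisfiable formula thus gives a solution $\W\succeq\Id/2$ of power $\psi(\zeta^2r)<\Pi_0$.

For an unsatisfiable formula, consider any solution with $\Pi(\W)\le\Pi_0$. By Lemma \ref{lem:local}, \eqref{eq:norm} applies with $\nu=O(\xi/\zeta)=O(\zeta)$. Within distance $O(\zeta)$ of $\W_0$, the gradient of $\Pi$ is $\Cm+O(\zeta)$. Therefore
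\begin{align*}
\Pi(\W)&\ge\psi(\zeta^2\|\mb x\|^2)+\xi-O(\zeta\xi)\\
&\ge\psi\big(\zeta^2(r-\Gamma)\big)+\xi-O(\zeta\xi).
\end{align*}
The implied constants do not depend on $\zeta$ or $n$. Fixing $\zeta$ small enough, we get $\Pi(\W)\ge\psi(\zeta^2r)+\Omega(N^{-2})$. A rational $\Pi_1$ within $N^{-3}$ above $\psi(\zeta^2r)$ now gives an instance of ${\tt GapPower}$ with $\eps=\Theta(N^{-2})$.

\emph{Running time.} The number of inequalities, and all the work outside the call in Algorithm \ref{alg:red}, are $O(N^{K_1})$, where $K_1$ depends only on $k$ and $q$. All numbers have $O(\log N)$ bits. For $\tau\le\tau_0=1/K_1$, the call is an instance of size $L=\lceil\eps^{-1/\tau}\rceil$.

An $O(L^\beta)$ algorithm thus decides the formula in time $O(N^{K_1}+N^{2\beta/\tau})$. By SETH,
\begin{gather*}
\max\{K_1,2\beta/\tau\}\ge(1-\eta)r(k-1)\ge(1-2\eta)D .
\end{gather*}
For large $m$ the right-hand side exceeds $K_1$, and the result follows.
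\end{IEEEproof}

\section{Conclusion}

We have studied the cost of optimal precoding for an explicitly listed constellation on a fixed channel with $m$ nonzero gains. Apart from $D$ angles of the right singular vectors, the design is a concave program. Under ETH, and for $0<\tau D\le m^2$, no algorithm improves on an exhaustive search of these angles by more than a constant factor in the exponent, for either performance measure. This gives a precise form to the view in \cite{pp} that the right singular vectors carry the computational burden. For $\tau D>m^2$ the exponent of the minimum distance design saturates at order $m^2$, while for the mutual information we have proved only the lower bound of that order. The exact constant for channels with distinct gains, and the exponent for channels of rank less than $m$, remain open.

\end{document}
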